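\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}\newcommand{\cJ}{\mathcal J}\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}\newcommand{\cR}{\mathcal R}\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}\newcommand{\cU}{\mathcal U}\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}\newcommand{\cZ}{\mathcal Z}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bt}{\mathbf t}
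\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\bs}{\mathbf s}\newcommand{\bq}{\mathbf q}\newcommand{\bg}{\mathbf g}
\newcommand{\bfm}{\mathbf m}\newcommand{\bw}{\mathbf w}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\Gsrc}{\mathscr G_{\mathrm{src}}}
\newcommand{\Gch}{\mathscr G_{\mathrm{ch}}}
\newcommand{\Idown}{I_{\downarrow}}
\newcommand{\Perr}{P_{\mathrm{err}}}
\newcommand{\sfC}{\mathsf C}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\tr}{tr}

\title{List Decoding for Oblivious Arbitrarily Varying MACs\\ with Correlated Observations: Discrete and Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies list decoding for two-user oblivious arbitrarily varying multiple access channels (AVMACs) in which the two users and the jammer observe the three components of a finite memoryless source. The users cannot communicate, and the receiver observes no component. We attach to the source a family of bipartite graphs, defined by a linear feasibility problem. For unconstrained discrete AVMACs whose random code region has nonempty interior, the smallest list size giving both users positive rate is the largest number of edges of a graph that belongs to this family and symmetrizes the channel. For Gaussian AVMACs, at all jamming powers outside a discrete set, the smallest list size achieving the whole random code region is the largest number of edges of a graph in the family whose vertices the jammer has enough power to forge. It grows linearly with the jamming power if the source has positive intrinsic information, and quadratically otherwise. When the jammer observes nothing and the users' observations are dependent, we determine the Gaussian capacity region for every list size and all powers. It depends on the source only through its maximal correlation.
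\end{abstract}

\section{Introduction}\label{sec:intro}
An oblivious jammer, customarily called James, knows the code but not the messages. His basic attack is to imitate the transmitter, and a list decoder answers by outputting the imitations along with the truth. On a multiple access channel a list is a set of message pairs, that is, a bipartite graph. Cai \cite{Cai16} showed that the smallest useful list size is decided by which graphs James can force. Zhang \cite{Zha20} took up this viewpoint for constrained and Gaussian channels.

These graphs can be dense for a simple reason. The users do not cooperate, so every codeword of user one is compatible with every codeword of user two. By forging $a$ codewords of one user and $b$ of the other, James creates $(a+1)(b+1)$ plausible pairs.

Transmitters who cannot talk to each other may still observe the same environment. Each can attach a few observations to the message, and the receiver can check whether two attachments fit together. James may observe the environment too, and use what he sees to forge attachments that fit. We therefore ask: \emph{which graphs can James still force when the users and James hold correlated observations, and how long must the list be?}

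The answer is a notion of symmetrizability for \emph{sources}. On an unconstrained discrete channel, a graph can be forced exactly when both the channel and the source are symmetrizable over it (Theorem~\ref{thm:disc}). On a Gaussian channel operated at full rate, the condition on the channel becomes a power budget for the vertices. This determines the list size except possibly when the budget can be met with equality (Theorem~\ref{thm:full}).

A source is symmetrizable either over all graphs or only over graphs of bounded degree, according to whether its intrinsic information vanishes. This separates quadratic from linear list sizes. In particular, if James observes nothing, arbitrarily weak dependence between the users confines him to matchings. In that case we obtain the entire Gaussian capacity region, which exhibits a tradeoff between rate and list size (Theorem~\ref{thm:blind}).

All three achievability proofs rest on Lemma~\ref{lem:plant}. It says that, for a suitable code, the false codewords seen by the decoder almost always come from a small set that is fixed once James has made his choice. Their attachments can then depend on the users' observations only through his.

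\section{Problem formulation}\label{sec:model}
Fix a distribution $P_{\bu,\bv,\bt}$ on a finite set $\cU\times\cV\times\cT$, with $P_\bt>0$, and draw $n$ i.i.d.\ samples. User one observes $\ul\bu\in\cU^n$, user two observes $\ul\bv\in\cV^n$, and James observes $\ul\bt\in\cT^n$. The messages $\bfm\in[M_1]$ and $\bw\in[M_2]$ are uniform and independent of each other and of the source. The users send $\ul\bx=\phi_1(\bfm,\ul\bu)$ and $\ul\by=\phi_2(\bw,\ul\bv)$. James knows the code and chooses the state sequence $\ul\bs$ as a function of $\ul\bt$. The receiver sees only the channel output $\ul\bz$ and returns a set $\psi(\ul\bz)$ of at most $L$ message pairs. We consider two channels.
\begin{itemize}
\item \emph{Discrete.} The channel $W(z|x,y,s)$ is memoryless, the alphabets $\cX,\cY,\cS,\cZ$ are finite, and there are no cost constraints.
\item \emph{Gaussian.} The output is $\ul\bz=\ul\bx+\ul\by+\ul\bs+\ul\bg$ with independent noise $\ul\bg\sim\mathcal N(0,\sigma^2\mathbf I_n)$. Every realization must satisfy $\|\ul\bx\|^2\le nP_1$, $\|\ul\by\|^2\le nP_2$ and $\|\ul\bs\|^2\le nN$. Here $P_1,P_2,N,\sigma>0$.
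\end{itemize}
The error probability $\Perr$ is the supremum of $\Pr[(\bfm,\bw)\notin\psi(\ul\bz)]$ over James' strategies. Allowing him to randomize does not change it. A pair $(R_1,R_2)\ge0$ is achievable if there are codes with $\liminf_n\frac1n\log M_l\ge R_l$ for $l=1,2$ and $\Perr\to0$. The closed set of achievable pairs is denoted by $C_L$. A constant source gives the usual oblivious AVMAC with deterministic codes.

\section{Organization of the paper}
Sec.~\ref{sec:prior} reviews related results, and Sec.~\ref{sec:results} states ours. Notation and standard tools are collected in Sec.~\ref{sec:notation} and Sec.~\ref{sec:prelim}. Sec.~\ref{sec:general} develops the arguments common to both channels and settles the discrete case. The Gaussian case is treated in Sec.~\ref{sec:gauss}.

\section{Prior work}\label{sec:prior}
\subsection{Discrete alphabet}
Jahn \cite{Jah81} determined the capacity region when each user shares independent randomness with the receiver. We call it the random code region. With a time-sharing variable $\bq$, it is
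\begin{equation}\label{eq:jahn}
C_{\mathrm J}=\bigcup_{P_\bq P_{\bx|\bq}P_{\by|\bq}}\left\{(R_1,R_2)\ge0\colon
\begin{array}{rl}
R_1\le&\min I(\bx;\bz|\by,\bq),\\
R_2\le&\min I(\by;\bz|\bx,\bq),\\
R_1+R_2\le&\min I(\bx,\by;\bz|\bq)
\end{array}\right\},
\end{equation}
where the minima are over $P_{\bs|\bq}$. For deterministic codes, Ahlswede and Cai \cite{AC99} decided when the region has nonempty interior. Hughes \cite{Hug97} found the smallest list size for one user. For two users, Nitinawarat \cite{Nit13} gave bounds and Cai \cite{Cai16} gave the exact value.

Correlated sources are known to replace common randomness when the \emph{receiver} holds a component \cite{AC97,WB13b}. Users who can \emph{communicate} were studied in \cite{WB13a} and, under list decoding, in \cite{BS16}. Neither resource is available here, and we know of no earlier treatment of the present model.

Two ideas come from cryptography. Authentication by joint typicality of source samples is due to Maurer \cite{Mau97}. His simulatability condition asks whether the adversary can imitate one party towards the other, and it is the closest precursor of Definition~\ref{def:src}. Intrinsic information was introduced by Maurer and Wolf \cite{MW99} as an upper bound on the secret key rate. It can be positive when no key can be distilled \cite{PGR26}.

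\subsection{Continuous alphabet}
Csisz\'ar and Narayan \cite{CN91} solved the single-user Gaussian problem for $L=1$. Hosseinigoki and Kosut \cite{HK19} showed that one user of power $P$ attains the random code capacity if $LP>N$, and no positive rate if $LP<N$. Pereg and Steinberg \cite{PS19} treated two users with $L=1$.

For two users and general $L$, it is stated in \cite[Sec.~IX]{Zha20} that $L\min\{P_1,P_2\}>N$ suffices for the whole random code region. This overlooks attacks that forge codewords of both users at once; see Remark~\ref{rem:corr}. We do not use that statement.

\section{Main results}\label{sec:results}
A \emph{graph} is a finite bipartite graph $\cB=(\cI,\cJ,\cE)$ with at least one edge and no isolated vertex. We write $I=|\cI|$ and $J=|\cJ|$. We use Cai's notion in the following form, with one jamming kernel for each edge.

\begin{definition}[Channel symmetrizability]
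A graph $\cB$ belongs to $\Gch$ if there are kernels $(Q_e)_{e\in\cE}$ such that
\begin{equation}\label{eq:chsym}
V(z|x^\cI,y^\cJ):=\sum_sW(z|x_i,y_j,s)\,Q_e(s|x^{\cI\setminus i},y^{\cJ\setminus j})
\end{equation}
does not depend on the edge $e=(i,j)$.
\end{definition}

\begin{definition}[Source symmetrizability]\label{def:src}
For $e=(i,j)\in\cE$, let $\cK_e(\cB)$ be the set of distributions of the form
\[
\pi(u^\cI,v^\cJ)=\sum_tP_{\bu,\bv,\bt}(u_i,v_j,t)\,K_e(u^{\cI\setminus i},v^{\cJ\setminus j}|t)
\]
for some kernel $K_e$. The graph $\cB$ belongs to $\Gsrc$ if $\bigcap_{e\in\cE}\cK_e(\cB)\ne\emptyset$.
\end{definition}

In words, whichever edge carries the true observations, James can label the other vertices so that the complete labelling has one and the same law. Membership of a given graph in either family is a linear feasibility problem.

The intrinsic information of the source is $\Idown:=\inf I(\bu;\bv|\bar\bt)$, where the infimum is over finite-valued $\bar\bt$ such that $(\bu,\bv)-\bt-\bar\bt$ is a Markov chain.

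\begin{proposition}\label{prop:graphs}
The family $\Gsrc$ contains all matchings and is closed under taking subgraphs. Moreover:
\begin{enumerate}
\item If $\Idown=0$, then $\Gsrc$ contains every graph.
\item If $\Idown>0$, then every graph in $\Gsrc$ has maximum degree at most $D:=\max\{H(\bu),H(\bv)\}/\Idown$.
\item If $\bt$ is constant and $\bu,\bv$ are dependent, then $\Gsrc$ contains only matchings.
\end{enumerate}
\end{proposition}

\begin{theorem}[Discrete AVMACs]\label{thm:disc}
Suppose $C_{\mathrm J}$ has nonempty interior, and let
\[
L^*:=\sup\{|\cE|\colon\cB\in\Gch\cap\Gsrc\}.
\]
If $L\ge L^*$, then $C_L\supseteq C_{\mathrm J}$. If $L<L^*$, then $C_L$ has empty interior.
\end{theorem}

For the Gaussian channel, put $\nu:=N+\sigma^2$, $\sfC(p):=\frac12\log(1+p/\nu)$ and
\[
\cR(p_1,p_2):=\{(R_1,R_2)\ge0\colon R_1\le\sfC(p_1),\ R_2\le\sfC(p_2),\ R_1+R_2\le\sfC(p_1+p_2)\}.
\]
The random code region is $\cR(P_1,P_2)$. Define
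\[
\ex(N):=\max\{|\cE|\colon\cB\in\Gsrc,\ (I-1)P_1+(J-1)P_2\le N\},
\]
and define $\ex^-(N)$ in the same way with a strict inequality. The two numbers agree unless $N=aP_1+bP_2$ for some integers $a,b\ge0$.

\begin{theorem}[Gaussian AVMACs, arbitrary source]\label{thm:full}
If $L\ge\ex(N)$, then $C_L=\cR(P_1,P_2)$. If $L<\ex^-(N)$, then every pair in $C_L$ has $R_1+R_2<\sfC(P_1+P_2)$.
\end{theorem}

Let $L_{\mathrm{pos}}$ be the least $L$ for which the Gaussian region $C_L$ has nonempty interior. Let $L_{\mathrm{full}}$ be the least $L$ for which it equals $\cR(P_1,P_2)$.

\begin{corollary}[Linear or quadratic]\label{cor:growth}
If $\Idown>0$, then
\[
\frac{N}{(\sqrt{P_1}+\sqrt{P_2})^2}\le L_{\mathrm{pos}}\le L_{\mathrm{full}}\le D\Big(1+\frac N{P_1+P_2}\Big).
\]
If $\Idown=0$, then $\ex^-(N)\le L_{\mathrm{pos}}\le L_{\mathrm{full}}\le\ex(N)$, and all four numbers are $(1+o(1))N^2/(4P_1P_2)$ as $N\to\infty$ with $P_1,P_2$ fixed.
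\end{corollary}

Let $\rho$ be the maximal correlation of $\bu$ and $\bv$, that is, the maximum of $\E[f_1(\bu)f_2(\bv)]$ over functions of mean zero and variance at most one. It is positive exactly when $\bu$ and $\bv$ are dependent. For $\theta=(\theta_1,\theta_2)\in[0,1]^2$ put
\[
\Gamma(\theta):=P_1+P_2+2\rho\sqrt{\theta_1\theta_2P_1P_2}.
\]

\begin{theorem}[Gaussian AVMACs, James without observations]\label{thm:blind}
If $\bt$ is constant and $\rho>0$, then for every $L\ge1$,
\begin{equation}\label{eq:region}
C_L=\{(0,0)\}\cup\bigcup_{\theta\in[0,1]^2\colon L\Gamma(\theta)\ge N}\cR\big((1-\theta_1)P_1,(1-\theta_2)P_2\big).
\end{equation}
The inclusion $\subseteq$ holds for every source.
\end{theorem}

Here user $l$ spends a fraction $\theta_l$ of the power on a signal that carries no message. The two signals add partly coherently, which makes a codeword pair more expensive to forge. For $P_1=P_2=P$ the best choice for the sum rate has $\theta_1=\theta_2$, and the sum capacity is
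\[
\sfC\Big(\big[\,2P-\rho^{-1}[N/L-2P]^+\big]^+\Big).
\]
Thus it falls continuously to zero at $N=2LP(1+\rho)$, whereas the single-user capacity jumps to zero.

\section{Notation}\label{sec:notation}
We mostly follow \cite{Zha20}. Boldface marks random variables where this helps, and length-$n$ vectors are underlined. The symbol $x^\cI$ denotes a tuple indexed by $\cI$. Types and conditional types are written with the letter $\tau$. Distances between distributions are in $\ell_1$, and $\|\cdot\|$ is the Euclidean norm. The cosine of the angle between two vectors is $\cos(\cdot,\cdot)$, taken to be zero if either vector vanishes. Logarithms are binary, $[M]=\{1,\dots,M\}$, and $[a]^+=\max\{a,0\}$. In all proofs, $n$ is sufficiently large in terms of the fixed parameters.

\section{Preliminaries}\label{sec:prelim}
The first lemma follows by applying Hoeffding's inequality to each entry of the joint type.

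\begin{lemma}\label{lem:typ}
Fix a kernel $V$ between finite alphabets and $\eta>0$. Pass an arbitrary sequence $d^\ell$ through $V$ letter by letter. The joint type of input and output is within $\eta$ of $\tau_{d^\ell}V$ except with probability $2^{-\Omega(\ell)}$, uniformly in $d^\ell$.
\end{lemma}

\begin{lemma}[Spherical caps \cite{Sha59}]\label{lem:cap}
Fix $0<\lambda<1$. A uniformly random direction in $\mathbb R^\ell$ has cosine at least $\lambda$ with a given vector with probability at most $2^{o(\ell)}(1-\lambda^2)^{\ell/2}$.
\end{lemma}

\begin{lemma}[Witsenhausen \cite{Wit75}]\label{lem:wit}
For $n$ i.i.d.\ samples, the maximal correlation of $\ul\bu$ and $\ul\bv$ equals $\rho$.
\end{lemma}

\begin{lemma}[Christandl, Renner and Wolf \cite{CRW03}]\label{lem:crw}
For a finite source, the infimum defining $\Idown$ is attained.
\end{lemma}

\begin{lemma}\label{lem:energy}
Suppose the vectors $\ul a_1,\dots,\ul a_r,\ul s$ satisfy $\ip{\ul a_l}{\ul s}\ge\|\ul a_l\|^2-\delta$ for all $l$, and $\ip{\ul a_l}{\ul a_{l'}}\le\delta$ for $l\ne l'$. Then $\|\ul s\|^2\ge\sum_l\|\ul a_l\|^2-r(r+1)\delta$.
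\end{lemma}
\begin{proof}
Expand $\|\ul s-\sum_l\ul a_l\|^2\ge0$.
\end{proof}

\section{List decoding oblivious AVMACs with correlated observations}\label{sec:general}
\subsection{Source-symmetrizable graphs}
\begin{proof}[Proof of Proposition~\ref{prop:graphs}]
For a matching, put independent copies of $(\bu,\bv)$ on the edges. For a subgraph, take a marginal of $\pi$.

1) By Lemma~\ref{lem:crw}, James can generate from $\bt$ a variable $\bar\bt$ given which $\bu$ and $\bv$ are independent. Given $\bar\bt$, he labels the vertices outside $e$ independently, using $P_{\bu|\bar\bt}$ on the left and $P_{\bv|\bar\bt}$ on the right. Then all labels, including the true ones, are conditionally independent with these laws. So the joint law of $\bar\bt$ and the labels does not depend on $e$.

2) Suppose a right vertex with label $\bv$ has $d$ neighbours, with labels $\bu_1,\dots,\bu_d$ under $\pi$. The condition at the $i$-th of these edges says that $(\bu_i,\bv,\bu^{[i-1]})$ has the law of $(\bu,\bv,\bar\bt)$ for some $\bar\bt$ generated from $\bt$. Hence
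\[
H(\bv)\ge\sum_{i=1}^dI(\bu_i;\bv|\bu^{[i-1]})\ge d\,\Idown.
\]
Left vertices are symmetric. (The same chain rule underlies the monogamy of squashed entanglement \cite{KW04}.)

3) Suppose $(i,j)$ and $(i',j)$ are distinct edges. The condition at $(i,j)$ makes $\bu_{i'}$ independent of $\bv_j$. The condition at $(i',j)$ gives this pair the law $P_{\bu,\bv}$, a contradiction. Two edges sharing a left vertex are excluded in the same way.
\end{proof}

Families between the two extremes do occur.

\begin{example}
Let $(\bu,\bv)$ be a uniform ordered pair of distinct elements of $[d]$, $d\ge2$, and let $\bt$ be the unordered pair $\{\bu,\bv\}$. Then \emph{$\Gsrc$ consists of the graphs whose components have at most $d$ vertices.}

Indeed, $\pi\in\cK_e(\cB)$ if and only if the two labels on $e$ have law $P_{\bu,\bv}$ and $\pi$ is invariant under exchanging them. Exchanges along edges generate all permutations of a component, so the labels within a component must be distinct. Conversely, independent uniform injections of the components into $[d]$ give a valid $\pi$.

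Now take $P_1=P_2=1$ and $N\notin\mathbb Z$, and write $\lfloor N\rfloor+2=ad+b$ with $0\le b<d$. A component on $j$ vertices has at most $\lfloor j^2/4\rfloor$ edges, and this bound is attained and convex in $j$. Theorem~\ref{thm:full} therefore gives $L_{\mathrm{full}}=a\lfloor d^2/4\rfloor+\lfloor b^2/4\rfloor$.
\end{example}

\subsection{Codebook construction}
This subsection and the next apply to both channels. Let $k=\lceil\sqrt n\rceil$ and $M_l=\lceil2^{nR_l}\rceil$ with $R_1,R_2>0$. The first $k$ observations of a user form the \emph{tag}; the others are not used. The \emph{vertices} are the elements of
\[
\cM_1=\cU^k\times[M_1],\qquad\cM_2=\cV^k\times[M_2],
\]
regarded as disjoint sets. Note that $|\cM_l|=2^{nR_l+o(n)}$. Each $\gamma\in\cM_l$ independently receives a random \emph{word} $\ul c_\gamma\sim\mu_l$. Its codeword is a fixed function of its word and its tag.

A \emph{scenario} is a pair $\omega=(t^k,\ul s)$. A \emph{transmission} in this scenario draws the tags from $P_{\bu,\bv|\bt}^{\otimes k}(\cdot|t^k)$ and the messages uniformly. This yields the true vertices $\alpha\in\cM_1$ and $\beta\in\cM_2$, whose codewords are sent through the channel with state $\ul s$.

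For each channel we shall specify two objects, together with constants $\epsilon>0$ and $h\ge1$.
\begin{enumerate}
\item[(H1)] A set $\cA$ of triples $(\ul c,\ul c',\ul z)$ such that, for all values of the entries held fixed,
\[
|\cM_1|\,\mu_1\{\ul c\colon(\ul c,\ul c',\ul z)\in\cA\},\quad
|\cM_2|\,\mu_2\{\ul c'\colon(\ul c,\ul c',\ul z)\in\cA\},\quad
|\cM_1||\cM_2|\,(\mu_1\otimes\mu_2)\{(\ul c,\ul c')\colon(\ul c,\ul c',\ul z)\in\cA\}
\]
are at most $2^{-\epsilon n}$.
\item[(H2)] A property of $(\ul c_\alpha,\ul c_\beta,\ul s,\ul z)$ relative to a tuple of at most $h$ words, called \emph{regularity}. For any fixed tags, admissible state and tuple (possibly empty), it fails with probability at most $2^{-\epsilon n}$ over $\ul c_\alpha\sim\mu_1$, $\ul c_\beta\sim\mu_2$ and the channel.
\end{enumerate}
A pair $(\alpha',\beta')\in\cM_1\times\cM_2$ is a \emph{candidate} if $(\ul c_{\alpha'},\ul c_{\beta'},\ul z)\in\cA$. The candidates and their endpoints form the \emph{candidate graph}, which the receiver can compute.

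\begin{lemma}[False vertices are fixed in advance]\label{lem:plant}
Let $\mathscr S$ be a set of $2^{o(n^2)}$ scenarios. The words can be chosen so that every $\omega\in\mathscr S$ has a set $\cF=\cF_\omega$ of at most $4n$ vertices for which a transmission in $\omega$ satisfies the following with probability at least $1-1/n$:
\begin{enumerate}
\item[(a)] $\alpha,\beta\notin\cF$;
\item[(b)] both ends of every candidate lie in $\cF\cup\{\alpha,\beta\}$;
\item[(c)] regularity holds relative to the words of every tuple of at most $h$ vertices of $\cF$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\omega$, and call a choice of words \emph{bad} if no such set exists. Using the same words, run $n$ independent transmissions $(\alpha_r,\beta_r,\ul z_r)$, $r\in[n]$. A \emph{chain} is a sequence of vertex sets $\emptyset=\cF_0,\cF_1,\dots$ in which, at each step $r$, we have $\alpha_r,\beta_r\notin\cF_{r-1}$ and one of the following holds, where $\cF_r':=\cF_{r-1}\cup\{\alpha_r,\beta_r\}$:
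\begin{itemize}
\item transmission $r$ violates (c) for $\cF_{r-1}$, and $\cF_r=\cF_r'$;
\item $\cF_r=\cF_r'\cup\{\alpha',\beta'\}\ne\cF_r'$ for some candidate $(\alpha',\beta')$ of $\ul z_r$.
\end{itemize}
In particular $|\cF_r|\le4r$.

Suppose the words are bad. For any set of at most $4n$ vertices, (a) fails with probability at most $4n/\min\{M_1,M_2\}\le1/(2n)$. So with probability at least $1/(2n)$, (a) holds while (b) or (c) fails. Extending one step at a time, we find a chain of $n$ steps with probability at least $(2n)^{-n}$.

Now let the words be random, and condition on all the true vertices, which are independent of the words. Fix sets $\cF_0\subseteq\dots\subseteq\cF_{r-1}$ with $\alpha_j,\beta_j\in\cF_j$ for $j<r$. Whether they form a chain is determined by the words of $\cF_{r-1}$ and by $\ul z_1,\dots,\ul z_{r-1}$. Given these, the other words are still independent with their original laws. We bound the conditional expected number of extensions of a chain. There are none unless $\alpha_r,\beta_r\notin\cF_{r-1}$, so assume this.

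By (H2), an extension of the first kind exists with probability at most $(4n+1)^h2^{-\epsilon n}$. For the second kind, expose also $\ul c_{\alpha_r}$, $\ul c_{\beta_r}$ and $\ul z_r$. By (H1), each vertex of $\cF_r'$ forms on average at most $2^{-\epsilon n}$ candidates with vertices outside $\cF_r'$. The expected number of candidates with both ends outside $\cF_r'$ is also at most $2^{-\epsilon n}$.

The expected number of extensions is thus at most $\kappa:=2(4n+1)^h2^{-\epsilon n}$, and the expected number of chains of $n$ steps is at most $\kappa^n$. Comparing the two estimates gives
\[
\Pr[\text{the words are bad}]\le(2n\kappa)^n\le2^{-\epsilon n^2/2}.
\]
A union bound over $\mathscr S$ completes the proof.
\end{proof}

From now on the words are chosen as in Lemma~\ref{lem:plant}. The sets $\cF_\omega$ are used only in the analysis.

\subsection{Decoding rules}
As in \cite{CN88,Hug97}, a candidate is retained only if it can account for its competitors. A candidate $e$ passes the \emph{source test} if the following holds for every subgraph $\cB$ of the candidate graph that contains $e$ and has at most $L+1$ edges: the joint type of the tags of $\cB$ is within $\eta_0$ of $\cK_e(\cB)$.

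A \emph{survivor} is a candidate that passes the source test and a channel test specified later. The decoder outputs the message pairs of the survivors if there are at most $L$ survivors, and the empty list otherwise.

Call $t^k$ \emph{typical} if its type is within $\eta_0/2$ of $P_\bt$. This has probability $1-o(1)$, so it suffices to bound the error uniformly over scenarios with typical $t^k$.

\begin{lemma}\label{lem:srctest}
There is $\eta_0>0$, depending only on the source and $L$, with the following properties.
\begin{enumerate}
\item Any nonempty set of at most $L+1$ candidates passing the source test forms a graph in $\Gsrc$.
\item Uniformly over $\omega\in\mathscr S$ with typical $t^k$, the probability that $(\alpha,\beta)$ is a candidate and fails the source test is $o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) The sets $\cK_e(\cB)$ are compact. If $\cB\notin\Gsrc$, then $\min_\pi\max_e\operatorname{dist}(\pi,\cK_e(\cB))>0$. Take $\eta_0$ below this number for each of the finitely many such graphs with at most $L+1$ edges.

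2) Fix at most $2L$ vertices of $\cF_\omega$, and let $d^k$ be their tags, read as one sequence over a product alphabet. This sequence is not random once $\omega$ is fixed. By Lemma~\ref{lem:typ}, except with probability $2^{-\Omega(k)}$, the joint type of $t^k$, $d^k$ and the true tags is within $\eta_0/2$ of $\tau_{t^k,d^k}P_{\bu,\bv|\bt}$. By typicality it is then within $\eta_0$ of $P_{\bu,\bv,\bt}\,\tau_{d^k|t^k}$. Summing out $t$ gives a distribution of the form in Definition~\ref{def:src}, with $K_e=\tau_{d^k|t^k}$.

There are at most $(4n+1)^{2L}$ choices of vertices, so this holds for all of them with probability $1-o(1)$. By (b), these choices cover every subgraph examined in the test.
\end{proof}

\subsection{Achievability}
We prove the first assertion of Theorem~\ref{thm:disc}. Under uniform inputs the three minima in \eqref{eq:jahn} are positive. Otherwise some state distribution would make the averaged channel independent of one input, and $C_{\mathrm J}$ would have empty interior.

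We may therefore add to any input distribution a time-sharing symbol $0$, of small positive probability, under which both inputs are uniform. Since $C_L$ is closed, it suffices to treat such distributions and positive rates satisfying the inequalities in \eqref{eq:jahn} strictly. Fix sequences $\ul q$ whose types tend to $P_\bq$. Let $\mu_1=P_{\bx|\bq}^{\otimes n}(\cdot|\ul q)$ and $\mu_2=P_{\by|\bq}^{\otimes n}(\cdot|\ul q)$, and let the codewords be the words themselves.

\emph{Candidates.} Let $\cA$ consist of the triples for which $\tau_{\ul q,\ul c,\ul c',\ul z}$ is within $\eta_1$ of $\sum_sP_\bq P_{\bx|\bq}P_{\by|\bq}P_{\bs|\bq}W$ for some $P_{\bs|\bq}$. In the three situations of (H1), a given joint type $\tau$ has probability at most
\[
2^{-nI_\tau(\bx;\bz|\by,\bq)},\qquad2^{-nI_\tau(\by;\bz|\bx,\bq)},\qquad2^{-nI_\tau(\bx,\by;\bz|\bq)},
\]
respectively. There are polynomially many types, so (H1) holds by continuity if $\eta_1$ is small.

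\emph{Channel test.} For an edge $e=(i,j)$ of $\cB$, let $\cH_e(\cB)$ be the compact set of distributions on $\cX^\cI\times\cY^\cJ\times\cZ$ of the form
\[
\frac1{|\cX||\cY|}\sum_sW(z|x_i,y_j,s)\,Q_e(s,x^{\cI\setminus i},y^{\cJ\setminus j}),
\]
where $Q_e$ is any joint distribution. Suppose one distribution lies in every $\cH_e(\cB)$. Each vertex is on an edge, so each input is uniform and independent of the collection of all other inputs. The inputs are thus jointly uniform, and conditioning on them gives \eqref{eq:chsym}. Hence $\cB\in\Gch$.

A candidate $e$ passes the channel test if, for every subgraph $\cB$ as in the source test, the joint type of the words of $\cB$ and $\ul z$, on the coordinates where $\ul q$ equals $0$, is within $\eta_2$ of $\cH_e(\cB)$. As in Lemma~\ref{lem:srctest}, we choose $\eta_2$ so that any $L+1$ candidates passing this test form a graph in $\Gch$.

If $L\ge L^*$, there are never more than $L$ survivors, since $L+1$ of them would form a graph in $\Gch\cap\Gsrc$.

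\emph{The true pair survives.} Let $h=2L$, and regard a tuple of words as one sequence $\ul d$. Define regularity to mean that $\tau_{\ul q,\ul s,\ul d,\ul c_\alpha,\ul c_\beta,\ul z}$ is within $\eta$ of $\tau_{\ul q,\ul s,\ul d}P_{\bx|\bq}P_{\by|\bq}W$, where $\eta=\frac12\min\{\eta_1,\eta_2P_\bq(0)\}$. Lemma~\ref{lem:typ} gives (H2). Apply Lemma~\ref{lem:plant} with $\mathscr S=\cT^k\times\cS^n$.

When (a)--(c) hold, regularity relative to the empty tuple makes $(\alpha,\beta)$ a candidate. Regularity relative to the other vertices of $\cB$, conditioned on the time-sharing symbol $0$, shows that it passes the channel test. By Lemma~\ref{lem:srctest} it survives with probability $1-o(1)$. \qed

\subsection{Converse}\label{sec:spoof}
All our attacks use the following \emph{spoofing experiment}. Take $\cB\in\Gsrc$ with $|\cE|>L$, and $\pi\in\bigcap_e\cK_e(\cB)$. Drawing $n$ i.i.d.\ samples from $\pi$ gives every vertex a sequence of observations. Give the vertices independent uniform messages $\bfm_i,\bw_j$. Let $\ul\bx_\gamma$ be the codeword that the appropriate encoder then produces at the vertex $\gamma$.

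For any edge $e$, James can pass $\ul\bt$ through $K_e$, draw messages and encode. He obtains codewords for the vertices outside $e$. Together with the true messages and codewords placed on $e$, they have the same law as in the experiment.

Suppose we adjoin to the experiment an output $\ul\bz$ and an event $\cD$ such that
\begin{equation}\label{eq:peredge}
\Pr[\cD,\ (\bfm_i,\bw_j)\notin\psi(\ul\bz)]\le\Perr\qquad\text{for every }(i,j)\in\cE.
\end{equation}
A list cannot hold $|\cE|$ distinct pairs. Summing over the edges therefore gives
\begin{equation}\label{eq:confuse}
|\cE|\,\Perr\ge\Pr[\cD]-\Pr[\text{two edges carry the same message pair}].
\end{equation}
The last probability tends to zero if $M_1,M_2\to\infty$. For a matching, $M_1M_2\to\infty$ suffices.

To finish the proof of Theorem~\ref{thm:disc}, let $L<L^*$ and take $\cB\in\Gch\cap\Gsrc$ with $|\cE|>L$. Generate $\ul\bz$ from all the codewords through the kernel $V$ of \eqref{eq:chsym}, letter by letter. For each $e$, James produces exactly this joint law by passing his forged codewords through $Q_e$. So \eqref{eq:peredge} holds with $\cD$ the sure event. If both rates are positive, then $\Perr\ge1/|\cE|-o(1)$. \qed

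\subsection{Recovering \cite{Cai16}, and two consequences}
For a constant source, $\Gsrc$ contains every graph, and $L^*$ is the list size for deterministic codes found by Cai.

Suppose instead that James observes nothing and that $\bu,\bv$ are dependent. Then $L^*$ is the largest size of a matching in $\Gch$. Averaging \eqref{eq:chsym} over permutations of the edges turns this into Hughes' condition \cite{Hug97} for a single user with input alphabet $\cX\times\cY$. So arbitrarily weak dependence gives the same list size as merging the two users.

Finally, \emph{a source reduces the smallest list size of some channel covered by Theorem~\ref{thm:disc} if and only if $\Idown>0$.} Necessity follows from Proposition~\ref{prop:graphs}. For sufficiency, take an integer $d>D$ and the channel $z=(x+s,y)$, with $x,y\in\{0,1\}$ and $s\in\{0,\dots,d-1\}$. Under every state distribution its output depends on both inputs, so $C_{\mathrm J}$ has nonempty interior.

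In \eqref{eq:chsym}, the second output forces $J=1$. The mean of the first output lies in $[0,d]$ and increases by one whenever any $x_i$ does, so $I\le d$. The star with $I=d$ is symmetrized by $s=\sum_{i'\ne i}x_{i'}$. Thus the list size is $d$ without the source, and at most $D$ with it.

\section{List decoding Gaussian AVMACs with correlated observations}\label{sec:gauss}
\subsection{Code design}
We treat two cases together. For Theorem~\ref{thm:full}, let $\theta=(0,0)$. For Theorem~\ref{thm:blind}, let $\theta\in(0,1)^2$ satisfy $L\Gamma(\theta)>N$. Put $p_l=(1-\theta_l)P_l$, and fix $(R_1,R_2)$ in the interior of $\cR(p_1,p_2)$.

Let $\Pi$ be the projection of $\mathbb R^n$ onto the last $n-k$ coordinates. Let $\mu_l$ be uniform on the sphere of radius $\sqrt{np_l}$ in its range. The codeword of a vertex $\gamma$ of either user is $\ul x_\gamma=\ul c_\gamma+\ul b_\gamma$, where the \emph{beacon} $\ul b_\gamma$ occupies the first $k$ coordinates.

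For $\theta=(0,0)$ all beacons are zero. Otherwise take $f_1,f_2$ of mean zero and variance one that attain $\rho$. If $\gamma\in\cM_l$ has tag $d^k$, its beacon is $(f_l(d_1),\dots,f_l(d_k))$ rescaled to norm $\sqrt{n\theta_lP_l}$. An arbitrary direction is used if this vector vanishes. In all cases $\|\ul x_\gamma\|^2=nP_l$.

Put $\lambda(p)=\sqrt{p/(p+\nu)}-\eta_1$, and define $\cA$ by
\[
\cos(\ul c,\Pi\ul z-\ul c')\ge\lambda(p_1),\qquad
\cos(\ul c',\Pi\ul z-\ul c)\ge\lambda(p_2),\qquad
\cos(\ul c+\ul c',\Pi\ul z)\ge\lambda(p_1+p_2).
\]
Each of $\ul c$, $\ul c'$ and $\ul c+\ul c'$ has a uniform direction in the range of $\Pi$. Lemma~\ref{lem:cap} gives (H1) for small $\eta_1$.

Let $h=1$, and note that $\Pi\ul g=\Pi(\ul z-\ul s)-\ul c_\alpha-\ul c_\beta$. Regularity consists of two requirements:
\begin{itemize}
\item $\|\Pi\ul g\|^2\le n(\sigma^2+\eta)$;
\item each of $\ul c_\alpha,\ul c_\beta,\Pi\ul g$ has inner product of absolute value at most $\eta n$ with the other two, with $\ul s$, and with the given word.
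\end{itemize}
Lemma~\ref{lem:cap} and Gaussian tail bounds give (H2) for every $\eta>0$. Under regularity,
\[
\ip{\ul c_\alpha}{\Pi\ul z-\ul c_\beta}\ge n(p_1-2\eta),\qquad\|\Pi\ul z-\ul c_\beta\|^2\le n(p_1+\nu+7\eta).
\]
The same expansion applies to the other two cosines. Hence the true pair is a candidate if $\eta$ is small compared with $\eta_1$.

Apply Lemma~\ref{lem:plant} to the scenarios whose states lie in a $(1/n)$-net of the ball of admissible states. There are $2^{O(n\log n)}$ of them. Moving a state to the net changes the output law by at most $1/(2n\sigma)$ in total variation, so no other states need be considered.

\begin{lemma}\label{lem:geom}
Uniformly over these scenarios, with probability $1-o(1)$, properties (a)--(c) hold and each of the following has absolute value at most $2\eta n$:
\begin{enumerate}
\item $\ip{\ul a}{\ul x_\gamma}$ for $\ul a\in\{\ul x_\alpha,\ul x_\beta,\ul g\}$ and $\gamma\in\cF_\omega$;
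\item $\ip{\ul a}{\ul s}$ and $\ip{\ul a}{\ul g}$ for $\ul a\in\{\ul x_\alpha,\ul x_\beta\}$;
\item $\ip{\ul x_\alpha}{\ul x_\beta}-n\rho\sqrt{\theta_1\theta_2P_1P_2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (c), the last $n-k$ coordinates contribute at most $\eta n$ in absolute value to each inner product. This settles the case $\theta=(0,0)$.

In the other case $\bt$ is constant, so in every scenario the true tags are i.i.d.\ with law $P_{\bu,\bv}$. The empirical means of $f_1^2$, $f_2^2$ and $f_1f_2$ converge in probability to $1$, $1$ and $\rho$. This gives 3).

For fixed $\delta>0$ and a fixed vector $\ul a$ of norm $O(\sqrt n)$, Hoeffding's inequality gives $|\sum_{r\le k}f_1(\bu_r)\ul a(r)|\le\delta\sqrt{nk}$ except with probability $2^{-\Omega(k)}$, and likewise for $f_2$. Apply this with small $\delta$ to $\ul s$ and to the at most $4n$ codewords of $\cF_\omega$. Their inner products with the true beacons are then at most $\eta n$ in absolute value.

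Finally, the first $k$ coordinates of $\ul g$ have norm $O(\sqrt k)$ with probability $1-o(1)$, so they contribute $o(n)$.
\end{proof}

\subsection{Achievability}
We work on the event of Lemma~\ref{lem:geom}, and assume that the true pair passes the source test. By Lemma~\ref{lem:srctest}, this excludes probability $o(1)$.

\subsubsection{Theorem~\ref{thm:full}}
Let $L\ge\ex(N)$. A candidate passes the channel test if each of its ends $\gamma$ satisfies
\[
\ip{\ul x_\gamma}{\ul z}\ge\|\ul x_\gamma\|^2-6\eta n,\qquad|\ip{\ul x_\gamma}{\ul x_{\gamma'}}|\le2\eta n
\]
for every other vertex $\gamma'$ of the candidate graph. The true pair passes by (b) and Lemma~\ref{lem:geom}.

Suppose there are more than $L$ survivors. The true pair and $L$ others form a graph $\cB$, which lies in $\Gsrc$ by Lemma~\ref{lem:srctest}. Since it has more than $\ex(N)$ edges, $(I-1)P_1+(J-1)P_2>N$. There are finitely many possibilities for $(I,J)$, so the excess is at least some $\delta_0>0$ independent of $\eta$ and $n$.

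The vertices $\gamma\ne\alpha,\beta$ of $\cB$ number at most $2L$ and lie in $\cF_\omega$. As $\ul s=\ul z-\ul x_\alpha-\ul x_\beta-\ul g$, they satisfy $\ip{\ul x_\gamma}{\ul s}\ge\|\ul x_\gamma\|^2-12\eta n$. Lemma~\ref{lem:energy} gives
\[
N\ge\|\ul s\|^2/n\ge N+\delta_0-24L(2L+1)\eta,
\]
which is false for small $\eta$. So the decoder succeeds. Taking the closure gives $C_L\supseteq\cR(P_1,P_2)$.

\subsubsection{Theorem~\ref{thm:blind}}
For a candidate $e$, let $\ul\xi_e$ be the sum of its two codewords. It passes the channel test if
\[
\|\ul\xi_e\|^2\ge n(\Gamma(\theta)-4\eta),\qquad
\ip{\ul\xi_e}{\ul z}\ge\|\ul\xi_e\|^2-8\eta n,\qquad
|\ip{\ul\xi_e}{\ul x_\gamma}|\le4\eta n
\]
for every vertex $\gamma\notin e$ of the candidate graph. Again the true pair passes.

Any two survivors are disjoint, by Lemma~\ref{lem:srctest} and part 3) of Proposition~\ref{prop:graphs}. A false survivor $e$ thus has both ends in $\cF_\omega$, whence $\ip{\ul\xi_e}{\ul s}\ge\|\ul\xi_e\|^2-20\eta n$. Distinct survivors satisfy $\ip{\ul\xi_e}{\ul\xi_{e'}}\le8\eta n$. If there were $L$ false survivors, Lemma~\ref{lem:energy} would give
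\[
N\ge L(\Gamma(\theta)-4\eta)-20L(L+1)\eta,
\]
which is false for small $\eta$. Hence $\cR(p_1,p_2)\subseteq C_L$.

It remains to treat an arbitrary $\theta\in[0,1]^2$ with $L\Gamma(\theta)\ge N$. If $\theta=(1,1)$, its region is the origin. Otherwise $\theta$ is a limit of points $\theta'\in(0,1)^2$ with $\theta_1'\theta_2'>\theta_1\theta_2$. These satisfy $L\Gamma(\theta')>N$ because $\rho>0$. Since $C_L$ is closed, $\supseteq$ holds in \eqref{eq:region}.

\subsection{Converse}
Here the source is arbitrary unless stated otherwise. In the spoofing experiment of Sec.~\ref{sec:spoof}, take a shift vector $\ul o$ and put
\[
\ul\bs_e=\sum_{\gamma\notin e}\ul\bx_\gamma-\ul o,\qquad
\ul\bz=\sum_\gamma\ul\bx_\gamma-\ul o+\ul\bg,\qquad
\cD=\{\|\ul\bs_e\|^2\le nN\text{ for all }e\in\cE\}.
\]
In his strategy for the edge $e$, James sends $\ul\bs_e$ if it is admissible, and zero otherwise. On $\cD$ the output equals $\ul\bz$, so \eqref{eq:peredge} holds. By \eqref{eq:confuse}, to defeat a code it suffices to keep $\Pr[\cD]$ bounded away from zero.

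The shift is chosen by the following quantitative form of the recentring argument of \cite{HK19}, which is also used in \cite{Zha20}.

\begin{lemma}\label{lem:centre}
Fix $a_1,\dots,a_\ell,\delta>0$. There is $p>0$ such that the following holds for every $n$. Let $\ul\xi_1,\dots,\ul\xi_\ell$ be independent random vectors in $\mathbb R^n$ with $\E\|\ul\xi_r-\E\ul\xi_r\|^2\le na_r$. Then there are points $\ul o_r$ such that, with probability at least $p$,
\[
\Big\|\sum_{r\in S}(\ul\xi_r-\ul o_r)\Big\|^2\le n\Big(\delta+\sum_{r\in S}a_r\Big)\qquad\text{for all }S\subseteq[\ell].
\]
Vectors with the same law and the same $a_r$ receive the same point.
\end{lemma}
\begin{proof}
Divide the vectors by $\sqrt n$, put $a=1+\max_ra_r$, and fix a small $\zeta\in(0,1)$. For each $r$, start with the ball of squared radius $a_r+\zeta$ about $\E\ul\xi_r$. By Markov's inequality it has probability at least $\zeta/a$.

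Let the current ball $B$ have centre $\ul o$. Suppose some unit vector $\ul w$ satisfies
\[
\Pr[\ip{\ul\xi_r-\ul o}{\ul w}>\zeta\mid\ul\xi_r\in B]>\zeta.
\]
The points in this event have $\|\ul\xi_r-\ul o-\zeta\ul w\|^2<\|\ul\xi_r-\ul o\|^2-\zeta^2$. Move the centre to $\ul o+\zeta\ul w$ and reduce the squared radius by $\zeta^2$. The new ball has at least $\zeta$ times the probability of the old one. After at most $a/\zeta^2$ steps we reach a ball $B_r$, with centre $\ul o_r$, for which no such $\ul w$ exists. Its probability is at least $\zeta^{1+a/\zeta^2}/a$.

Condition on $\ul\xi_r\in B_r$ for all $r$. The vectors remain independent. For $r\ne r'$, the inner product $\ip{\ul\xi_r-\ul o_r}{\ul\xi_{r'}-\ul o_{r'}}$ therefore exceeds $\zeta\sqrt a$ with probability at most $\zeta$. Choose $\zeta$ so that $\ell^2\zeta\le1/2$ and $\ell\zeta+\ell^2\zeta\sqrt a\le\delta$. Expanding the squares shows that the conclusion holds with conditional probability at least $1/2$.
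\end{proof}

\subsubsection{Theorem~\ref{thm:blind}}
Take codes achieving $(R_1,R_2)\ne(0,0)$. Let $\bar{\ul\bx}=\E[\ul\bx|\ul\bu]$ and $\bar{\ul\by}=\E[\ul\by|\ul\bv]$. Along a subsequence,
\[
\frac{\E\|\bar{\ul\bx}\|^2}{nP_1}\to\theta_1,\qquad\frac{\E\|\bar{\ul\by}\|^2}{nP_2}\to\theta_2
\]
for some $\theta\in[0,1]^2$. We show that this $\theta$ satisfies both conditions in \eqref{eq:region}.

First, i.i.d.\ Gaussian jamming of variance $N'<N$ is admissible with probability $1-o(1)$. The codes therefore have vanishing error on the Gaussian MAC with noise variance $\nu'=N'+\sigma^2$. Reveal $(\ul\bu,\ul\bv)$ to the receiver. Fano's inequality for lists gives
\begin{align*}
(1-o(1))\log M_1&\le I(\bfm;\ul\bz|\bw,\ul\bu,\ul\bv)+1+\log L,\\
(1-o(1))\log(M_1M_2)&\le I(\bfm,\bw;\ul\bz|\ul\bu,\ul\bv)+1+\log L,
\end{align*}
and the symmetric bound for $M_2$. Given $(\ul\bu,\ul\bv)$, the two codewords are independent. Their conditional covariance matrices have expected traces at most $n(1-\theta_l)P_l+o(n)$, $l=1,2$. The Gaussian maximum entropy bound and Jensen's inequality, followed by $N'\uparrow N$, give
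\[
(R_1,R_2)\in\cR\big((1-\theta_1)P_1,(1-\theta_2)P_2\big).
\]

Second, conditional independence, Lemma~\ref{lem:wit} and the Cauchy--Schwarz inequality give
\[
\sum_{r=1}^n\operatorname{Cov}(\ul\bx(r),\ul\by(r))=\sum_{r=1}^n\operatorname{Cov}(\bar{\ul\bx}(r),\bar{\ul\by}(r))\le\rho\sqrt{\E\|\bar{\ul\bx}\|^2\,\E\|\bar{\ul\by}\|^2}.
\]
So $\ul\xi=\ul\bx+\ul\by$ satisfies $\E\|\ul\xi-\E\ul\xi\|^2\le n\Gamma(\theta)+o(n)$.

Suppose $L\Gamma(\theta)<N$, and pick $a>\Gamma(\theta)$ with $La<N$. Run the experiment on a matching of $L+1$ edges, with independent observations on different edges. The codeword sums on the edges are i.i.d.\ copies of $\ul\xi$. Lemma~\ref{lem:centre}, with all $a_r=a$ and $\delta=N-La$, supplies a common point $\ul o_1$. With the shift $\ul o=L\ul o_1$ we get $\Pr[\cD]\ge p$. Since $M_1M_2\to\infty$, \eqref{eq:confuse} contradicts $\Perr\to0$.

This proves $\subseteq$ in \eqref{eq:region} for every source. In particular, $C_L\subseteq\cR(P_1,P_2)$ always. \qed

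\subsubsection{Theorem~\ref{thm:full}}
Let $L<\ex^-(N)$, and suppose some codes achieve $R_1+R_2=\sfC(P_1+P_2)$. The bounds on the individual rates force $R_1,R_2>0$. We show that such codes leave James with nearly orthogonal codewords, however he couples the observations.

Put $\mathbf\Sigma_1=\E[\ul\bx\,\ul\bx^\top|\ul\bu]$ and $\mathbf\Sigma_2=\E[\ul\by\,\ul\by^\top|\ul\bv]$. Let $n\Lambda$ be the largest eigenvalue of $\mathbf\Sigma_1+\mathbf\Sigma_2$. This matrix has trace at most $n(P_1+P_2)$ and dominates the conditional covariance of $\ul\bx+\ul\by$. Under Gaussian jamming as above,
\[
I(\bfm,\bw;\ul\bz|\ul\bu,\ul\bv)\le\frac12\E\log\det\Big(\mathbf I_n+\frac{\mathbf\Sigma_1+\mathbf\Sigma_2}{\nu'}\Big)
\le O(\log n)+\frac n2\log\Big(1+\frac{P_1+P_2-\E\Lambda}{\nu'}\Big).
\]
The last step separates the largest eigenvalue and applies Jensen's inequality to the rest. Combining this with Fano's inequality, and letting $n\to\infty$ and then $N'\uparrow N$, we obtain $\E\Lambda\to0$.

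Take $\cB\in\Gsrc$ with $|\cE|>L$ and $(I-1)P_1+(J-1)P_2<N$, and run the experiment with $\ul o=0$. Given all the observations, the codewords are independent. Let $\mathbf\Sigma_\gamma$ be the conditional second moment matrix of $\ul\bx_\gamma$. The observations at each vertex have the true marginal law, so $\mathbf\Sigma_\gamma$ is distributed as $\mathbf\Sigma_1$ or $\mathbf\Sigma_2$. For $\gamma\ne\gamma'$,
\[
\E\ip{\ul\bx_\gamma}{\ul\bx_{\gamma'}}^2=\E\tr(\mathbf\Sigma_\gamma\mathbf\Sigma_{\gamma'})\le n(P_1+P_2)\cdot n\E\Lambda=o(n^2).
\]
With probability $1-o(1)$, every edge $e$ therefore has
\[
\|\ul\bs_e\|^2\le n\big((I-1)P_1+(J-1)P_2\big)+o(n)<nN.
\]
By \eqref{eq:confuse}, $\Perr\ge1/|\cE|-o(1)$, a contradiction. \qed

\subsubsection{Corollary~\ref{cor:growth}}
Theorem~\ref{thm:full} gives $L_{\mathrm{pos}}\le L_{\mathrm{full}}\le\ex(N)$ in both cases.

Let $\Idown>0$. A graph counted in $\ex(N)$ has $|\cE|\le D\min\{I,J\}$ and $(\min\{I,J\}-1)(P_1+P_2)\le N$. This gives the upper bound. The lower bound follows from the inclusion $\subseteq$ in \eqref{eq:region}, since $\Gamma(\theta)\le(\sqrt{P_1}+\sqrt{P_2})^2$.

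Let $\Idown=0$ and $L<\ex^-(N)$. Choose a complete bipartite graph with $IJ>L$ and $\delta:=N-(I-1)P_1-(J-1)P_2>0$. Use the labelling from part 1) of Proposition~\ref{prop:graphs}. James knows $\ul{\bar\bt}$, and its joint law with the experiment is the same for every edge. So \eqref{eq:peredge} remains valid when the shift depends on $\ul{\bar\bt}$.

Given $\ul{\bar\bt}$, the codewords are independent, and those on the same side are identically distributed. Apply Lemma~\ref{lem:centre} conditionally, with $a_r=P_1$ on the left and $a_r=P_2$ on the right. It supplies points $\ul o_1,\ul o_2$. With $\ul o=(I-1)\ul o_1+(J-1)\ul o_2$ we have $\Pr[\cD]\ge p$. By \eqref{eq:confuse}, the two rates cannot both be positive, so $L_{\mathrm{pos}}\ge\ex^-(N)$.

Finally, maximizing $IJ$ subject to $IP_1+JP_2\le N+P_1+P_2$, or to its strict form, gives $N^2/(4P_1P_2)+O(N)$. \qed

\begin{remark}\label{rem:corr}
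Take a constant source, $P_1=P_2=1$ and $N=5/2$. Then $L=3$ satisfies the condition $L\min\{P_1,P_2\}>N$ of \cite[Sec.~IX]{Zha20}. But James can forge one codeword of each user, and Corollary~\ref{cor:growth} gives $L_{\mathrm{pos}}=4$. If the users are given any dependent observations and James is given none, Theorem~\ref{thm:blind} shows that $L=2$ already achieves all of $\cR(1,1)$.
\end{remark}

\section{Open questions and future directions}
\begin{itemize}
\item When James has an observation, we have not determined the Gaussian region for $L<\ex(N)$. For positive intrinsic information, Corollary~\ref{cor:growth} gives $L_{\mathrm{pos}}$ only up to a factor depending on the source. The missing ingredient is a substitute for maximal correlation when forged beacons can be correlated with the true ones.
\item Theorem~\ref{thm:disc} determines the list size but gives only an inner bound on the region. The users might use the source for time sharing that is hidden from James. Cost constraints raise the further question of a discrete analogue of the beacon.
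\item Which families of graphs arise as $\Gsrc$ for a finite source?
\end{itemize}

\end{document}
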